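# Vanishing-variance resampling in hidden Markov models and the shape of the confidence region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an asymptotically linear, κ-dimensional statistic of $n$ observations from an ergodic finite-state hidden Markov model, whose influence function forgets the past geometrically. We study importance sampling of the probability that it falls outside a fixed convex body, when the proposal may be any hidden Markov model. The number of hidden states needed to drive the variance to zero is $n^{\kappa/2+o(1)}$ for every polytope and $n^{\max(1,\kappa-2)/2+o(1)}$ for every ellipsoid. No body with a $C^2$ boundary has a smaller exponent than an ellipsoid. The exponent is always at least $1/2$, with equality exactly for ellipsoids of dimension at most three. The lower bounds rest on an information inequality which shows that an efficient proposal with few states decomposes the exterior of the body into affine subspaces.

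## 1. Introduction

Bootstrap confidence regions for hidden Markov models are expensive, because each replication requires a new fit. Importance sampling reduces the number of replications. It was developed for bootstrap intervals by Johns [13] and Do and Hall [5], and for several parameters by Fuh and Hu [8]. Fuh and Hu [9] treated hidden Markov models. They found the best proposal in a locally asymptotically normal family on the original state space, and applied it to square and circular confidence regions.

Their proposal reduces the variance by a bounded factor as the bootstrap sample size $n$ grows. We ask how many hidden states a proposal needs for this factor to become unbounded. The answer separates their two examples. For a two-dimensional statistic satisfying Condition S below, a circular region needs $n^{1/2+o(1)}$ states and a square region needs $n^{1+o(1)}$. In three dimensions the ball still needs $n^{1/2+o(1)}$ states, while the cube needs $n^{3/2+o(1)}$.

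Proposals that approach the zero-variance law have been studied by Broniatowski and Caron [4] and, for small-noise problems, by Li *et al.* [14]. These papers do not restrict the number of states. Lower bounds on hidden states are commonly derived from the non-negative rank across one cut of the sequence; see Glasser *et al.* [10]. In our problem that rank stays bounded at any fixed accuracy.

The closest lower bounds concern streaming algorithms. Braverman, Garg and Woodruff [3] showed that approximating a sum of random signs takes $\Omega(\log n)$ bits, and Braverman *et al.* [2] extended this to a constant number of passes. A Fisher information inequality of Wu, Wang and Deng [16] implies that $n^{\kappa/4-o(1)}$ states are needed to retain almost all the information about a κ-variate normal mean. These algorithms read data supplied to them. A proposal generates its own data, and its state may anticipate its future output. Moreover, no single state has to determine the whole statistic, which is why the shape of the region matters.

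We first prove an information inequality with the sharp constant for such generators. Its summation over time scales is modelled on [3]. The inequality yields a representation of the exterior of the region as a mixture of degenerate normal laws. We then give a matching construction and analyse the representation for polytopes, ellipsoids and smooth bodies. At the smallest exponent it leads to the converse of Newton's theorem on ellipsoidal shells, in the form proved by Sakai [15] and Friedman and Sakai [7].

Section 2 formulates the problem and states the main theorem. Section 3 derives the mixture representation, and Section 4 constructs the proposals. Section 5 treats the individual regions. The proofs of two lemmas are in the Appendix.

## 2. Resampling with finitely many hidden states

### 2.1. The model and the statistic

Under $P$, let $\{X_t,\ t\in\mathbb Z\}$ be a stationary, irreducible and aperiodic Markov chain on a finite set. Given the chain, the observations $Y_t\in\mathbb R^\ell$ are independent, and the law of $Y_t$ depends only on $X_t$. In the bootstrap, $P$ is the fitted model. As in [9], it is held fixed while $n\to\infty$. Let $P_n$ be the law of $(Y_1,\dots,Y_n)$, and let $T_n\in\mathbb R^\kappa$ be a function of these observations.

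**Condition S.** *We have $T_n=n^{-1/2}\sum_{t=1}^n\psi_t+o_P(1)$, where $\psi_t=\psi(Y_t,Y_{t-1},\dots)$ is centred and square integrable. The error $\|\psi_0-\mathrm E(\psi_0\mid Y_{-m},\dots,Y_0)\|_2$ decays geometrically in $m$, and $n^{-1}\operatorname{var}(\sum_{t=1}^n\psi_t)\to I_\kappa$.*

This covers the standardized linear statistic in (3.2) of [9]. It is also the form taken by the standardized maximum likelihood estimator in Bickel *et al.* [1]. We assume Condition S throughout.

As shown in Appendix A.1, the condition has the following consequence. For every $\varepsilon>0$ there are an integer $m$, a finite partition of $\mathbb R^\ell$, and a centred function $g_t$ of the cells containing $Y_{t-m+1},\dots,Y_t$, such that

$$\Big\|\sum_{t=1}^n(\psi_t-g_t)\Big\|_2\le\varepsilon\sqrt n\qquad\text{for all }n.\tag{2.1}$$

Since $g_t$ is a function of a finite ergodic Markov chain, its sums obey the functional central limit theorem. In particular, $T_n$ converges in law to the standard normal distribution γ on $\mathbb R^\kappa$.

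### 2.2. Samplers and the state exponent

Let $K\subset\mathbb R^\kappa$ be a convex body, that is, a compact convex set with non-empty interior. Put $A=\mathbb R^\kappa\setminus K$ and $\gamma_A=\gamma(\cdot\mid A)$. We wish to estimate $u_n=P(T_n\in A)$, which tends to $\gamma(A)\in(0,1)$.

**Definition 1.** *A sampler with $k$ states is a law $Q$ for states $Z_0,\dots,Z_n\in\{1,\dots,k\}$ and outputs $Y_1,\dots,Y_n$ under which the conditional law of $(Z_t,Y_t)$ given the past depends only on $t$ and $Z_{t-1}$.*

The kernels may depend arbitrarily on $n$, $t$ and $K$. The definition includes the tilts of [9], finite mixtures of them, and feedback rules with finite memory.

Let $Q^Y$ be the law of the outputs. One replication of the estimator is $1_{\{T_n\in A\}}\,\mathrm dP_n/\mathrm dQ^Y$, and its variance is

$$u_n^2\,\chi^2\big(P_n(\cdot\mid T_n\in A),\,Q^Y\big),\tag{2.2}$$

taken to be infinite if absolute continuity fails. A complete-data weight, such as that of [9], has this estimator as its conditional expectation given the outputs. Our lower bounds therefore apply to such weights as well.

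Let $v_n(k)$ be the infimum of (2.2) over samplers with at most $k$ states, and define the *state exponent*

$$e(K)=\inf\{\alpha\ge0:\ \liminf_{n\to\infty}v_n(n^\alpha)=0\}.$$

Thus for $\alpha<e(K)$, samplers with $n^\alpha$ states improve on the naive bootstrap by at most a bounded factor.

**Theorem 1.** *Assume Condition S, and let $K\subset\mathbb R^\kappa$ be a convex body.*

(i) *We have $1/2\le e(K)\le\kappa/2$.*

(ii) *If $K$ is an ellipsoid, then $e(K)=\max(1,\kappa-2)/2$. If $K$ has a $C^2$ boundary, then $e(K)\ge\max(1,\kappa-2)/2$.*

(iii) *If $K$ is a polytope, then $e(K)=\kappa/2$.*

(iv) *We have $e(K)=1/2$ if and only if $K$ is an ellipsoid and $\kappa\le3$.*

*For ellipsoids and polytopes, $v_n(k_n)\to0$ whenever $k_n/n^{e(K)}\to\infty$, and time-homogeneous hidden Markov models achieve this.*

The theorem counts states and makes no claim about running time. It does not give the exponent of every body. For a smooth planar body other than an ellipse, for example, it gives $1/2<e(K)\le1$.

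## 3. A mixture representation

### 3.1. Normal increments and an information inequality

The first lemma replaces the observations by normal vectors without using extra states. For any sequence $G$, write $G(a,t]=\sum_{a<s\le t}G_s$.

**Lemma 1.** *Divide the observations into $N=\lfloor n/w\rfloor$ consecutive blocks of length $w=\lceil\log n\rceil^3$. There is a Markov kernel which, applied independently to the blocks, produces $G_1,\dots,G_N\in\mathbb R^\kappa$ with the following properties under $P$. The total variation distance between the law of $G$ and $\gamma^{\otimes N}$ tends to zero, and $T_n-N^{-1/2}G(0,N]\to0$ in probability.*

The second lemma is the main estimate. Write $\log_+x=\max(\log x,0)$.

**Lemma 2.** *Let $Q_N$ be samplers of length $N\to\infty$, with outputs $G_t\in\mathbb R^\kappa$ and at most $N^{\alpha+o(1)}$ states. Suppose that there are sets $\Omega_N$ with*

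$$Q_N(G\in\Omega_N)\to1,\qquad Q_N(G\in\cdot\cap\Omega_N)\le\exp(N^{o(1)})\,\gamma^{\otimes N}(\cdot).\tag{3.1}$$

*Suppose also that $N^{-1/2}G(0,N]$ converges in law to $\mathcal N(c,\Sigma)$, where Σ has eigenvalues $\sigma_1^2\le\dots\le\sigma_\kappa^2$. Then for each $\varepsilon\in(0,1)$ there is $p\in[0,\alpha]$ such that, for all integers $b\ge2$,*

$$\frac b{b-1}(\alpha-p)\log b\ \ge\ \sum_{i=1}^\kappa\log_+\frac1{b^{-1/2}+b^{1/2}\sigma_i/\varepsilon},\tag{3.2}$$

$$(\alpha+p)\log b\ \ge\ \sum_{i=1}^\kappa\log_+\frac1{b^{-1/2}+\sigma_i+\varepsilon}.\tag{3.3}$$

Here $p$ measures the information that a state carries about a noisy copy of the output. We need two consequences of the lemma.

First, let $r$ be an integer with $2\alpha<r\le\kappa$. Take $\varepsilon=1/2$ and fix $b$ with $\alpha b/(b-1)<r/2$. As $\sigma_r\to0$, the sum of the first $r$ terms in (3.2) tends to $(r/2)\log b$. Hence

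$$\sigma_r\ge\sigma_*(\alpha,r)>0.\tag{3.4}$$

Second, let $\kappa\ge2$, $\alpha=1/2$ and $\sigma_1=0$. Letting $b\to\infty$ in (3.2) gives $p=0$ for every ε. Letting $\varepsilon\to0$ in (3.3) then gives $b^{-1/2}+\sigma_2\ge1$ for every $b$. Thus

$$\alpha=1/2\ \text{ and }\ \sigma_1=0\quad\Longrightarrow\quad\sigma_2\ge1.\tag{3.5}$$

### 3.2. The derivation of the representation

**Theorem 2.** *Assume Condition S, and let $K$ be a convex body.*

(a) *If $e(K)<r/2$ for an integer $1\le r\le\kappa$, then for some $\sigma>0$ the law $\gamma_A$ is a mixture of laws $\mathcal N(c,\sigma^2\Pi)$, where Π ranges over orthogonal projections of rank $\kappa-r+1$.*

(b) *If $\kappa\ge2$ and $e(K)=1/2$, then $\gamma_A$ is a mixture of laws $\mathcal N(c,\Pi)$, where Π ranges over orthogonal projections of rank $\kappa-1$.*

**Proof.** Put $\alpha=e(K)$. Along a subsequence there are samplers $Q$ with $k\le n^{\alpha+o(1)}$ states whose variance tends to zero. By (2.2), $Q^Y$ approaches $P_n(\cdot\mid T_n\in A)$ in total variation.

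Apply the kernel of Lemma 1 and retain only the states at block boundaries. This gives a sampler of length $N=n^{1-o(1)}$, still denoted by $Q$. Since $\gamma(\partial K)=0$, its output law is within $o(1)$ in total variation of

$$\rho_N=\gamma^{\otimes N}\big(\,\cdot\mid N^{-1/2}G(0,N]\in A\big).$$

Let $\Omega_N$ be the set where the output density is at most twice that of $\rho_N$, with respect to a common dominating measure. Then $Q(G\in\Omega_N)\to1$, and the domination in (3.1) holds with the constant $2/\gamma(A)$.

Divide $(0,N]$ into $M=\lceil\log N\rceil$ intervals of nearly equal length. Let $\Delta_1,\dots,\Delta_M$ be the sums of $N^{-1/2}G_t$ over them, and let $z$ list the states at their $M+1$ endpoints. The conditional law $Q^z$ is again a sampler with $k$ states, and under it the $\Delta_l$ are independent.

Under $\gamma^{\otimes N}$, and hence under $Q$, we have $\max_l|\Delta_l|\to0$ in probability. Therefore, if $\eta_N\to0$ slowly enough, then with probability tending to one $z$ satisfies

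$$Q(z)\ge(2k)^{-M-1},\qquad Q^z(G\notin\Omega_N)\le\eta_N,\qquad Q^z\big(\max_l|\Delta_l|>\eta_N\big)\le\eta_N.\tag{3.6}$$

The first inequality fails with probability at most $2^{-M-1}$, and the other two follow from Markov's inequality.

Let $\nu_z$ be the law of $N^{-1/2}G(0,N]$ under $Q^z$. The mean of the random measure $\nu_z$ tends to $\gamma_A$, so the laws of $\nu_z$ are tight. Along a further subsequence they converge to a law $\mathsf M$ on probability measures, with $\gamma_A=\int\nu\,\mathsf M(\mathrm d\nu)$.

Every ν in the support of $\mathsf M$ is the limit of a sequence $\nu_{z_N}$ with $z_N$ satisfying (3.6). A limit of sums of independent terms whose maximum tends to zero in probability is normal, possibly degenerate ([11], Section 26). Applying this to each linear functional shows that $\nu=\mathcal N(c,\Sigma)$.

The samplers $Q^{z_N}$ satisfy (3.1) with a constant of order $(2k)^{M+1}=\exp\{O(\log^2N)\}$. So Lemma 2 applies to Σ.

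In case (a), (3.4) gives $\Sigma\ge\sigma_*^2\Pi$ for a projection Π of rank $\kappa-r+1$. Then ν is a mixture of translates of $\mathcal N(0,\sigma_*^2\Pi)$.

In case (b), $\mathsf M$-almost every ν has $\nu(K)=0$, which forces $\sigma_1=0$. By (3.5), $\Sigma\ge\Pi$ for a projection of rank $\kappa-1$, and we conclude in the same way. □

## 4. Construction of the resampling rule

Write $\mathrm{vol}_F$ for Lebesgue measure on an affine subspace $F$, or for the unit mass if $F$ is a point. Write $\mathrm{vol}_A$ for Lebesgue measure on $A$. Suppose that

$$\mathrm{vol}_A=\int\mathrm{vol}_F\ \omega(\mathrm dF)\tag{4.1}$$

for a σ-finite measure ω on affine subspaces of codimension $r\ge1$. A sampler can then choose a subspace at random and keep track of only $r$ coordinates.

**Theorem 3.** *Assume Condition S and (4.1). For every $\varepsilon\in(0,1)$ there is $C$ such that, for all large $n$, some time-homogeneous hidden Markov model with at most $Cn^{r/2}$ states has variance at most $11\varepsilon$.*

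**Proof.** The convolution of $\mathrm{vol}_F$ with a spherical normal density is a bounded Lipschitz function of the $r$ coordinates orthogonal to $F$. Convolve (4.1) with a narrow normal density, and approximate the resulting integral in $L^1(\gamma)$ by a finite sum. This gives bounded Lipschitz functions $h_1,\dots,h_J\ge0$ and linear maps $\Pi_j:\mathbb R^\kappa\to\mathbb R^r$ such that

$$\int\Big|J^{-1}\sum_jh_j(\Pi_jx)-1_A(x)\Big|\,\gamma(\mathrm dx)<\varepsilon^2.\tag{4.2}$$

Take $g$ as in (2.1). Under $P$, with independent auxiliary randomness, form a homogeneous Markov chain $Z_t$ from the following components:

1. the state $X_t$ and the cells of the last $m$ observations;
2. a label $j$, chosen uniformly at time zero;
3. a clock that starts at zero and advances with probability $M/n$ at each step, until it reaches $M$ at a time τ;
4. a counter $C_t$ that starts at zero and adds an unbiased random rounding of $\Pi_jg_t$ to the lattice $\delta\mathbb Z^r$.

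The counter is frozen after time τ, or once its norm exceeds $R\sqrt n$. For fixed $g,\delta,M,R$, the chain has $O(n^{r/2})$ states.

The rounding errors are martingale differences with second moment at most $r\delta^2$. The ratio $\tau/n$ has mean one and variance at most $1/M$. By (2.1) and the functional central limit theorem, we can choose first $g$ and then $\delta,M,R$ so that the final counter value $C_\infty$ satisfies, for large $n$,

$$\mathrm E\big|h_j(C_\infty/\sqrt n)-h_j(\Pi_jT_n)\big|<\varepsilon^2.\tag{4.3}$$

Put $\Phi=\varepsilon+h_j(C_\infty/\sqrt n)$, and define $Q$ by reweighting with $\Phi/\mathrm E\Phi$. The term ε is the defensive component of Hesterberg [12].

Because Φ is a shift-invariant function of the chain, $\eta(z)=\mathrm E(\Phi\mid Z_t=z)$ does not depend on $t$. If $p(z,z')$ are the original transition probabilities, those under $Q$ are given by the Doob transform $p(z,z')\eta(z')/\eta(z)$. Given the chain, the $Y_t$ remain independent, with their original emission laws conditioned on their cells. Thus $Q$ is a homogeneous hidden Markov model.

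We have $\mathrm dQ^Y/\mathrm dP_n=L/\mathrm EL$, where $L=\mathrm E(\Phi\mid Y_1,\dots,Y_n)\ge\varepsilon$. By (4.2) and (4.3), $\mathrm E|L-\varepsilon-1_A(T_n)|\le2\varepsilon^2$ for large $n$. Since $1/L\le1+|L-1-\varepsilon|/\varepsilon$, the second moment of the estimator is

$$\mathrm EL\cdot\mathrm E\{1_A(T_n)/L\}\le(u_n+\varepsilon+2\varepsilon^2)(u_n+2\varepsilon)\le u_n^2+11\varepsilon.\qquad\square$$

## 5. Confidence regions

We now prove Theorem 1. Formula (4.1) always holds with $r=\kappa$, so $e(K)\le\kappa/2$. If $e(K)<1/2$, Theorem 2(a) would make $\gamma_A$ a mixture of non-degenerate normal laws, all of which charge $K$. This proves (i), and it settles the case $\kappa=1$. From now on let $\kappa\ge2$.

### 5.1. Ellipsoids and smooth regions

Property (4.1) is preserved by invertible affine maps, so for the upper bound we may take $K$ to be the unit ball. A rotation-invariant measure is determined by its image under $x\mapsto q=|x|^2$. Up to constants, the image of $\mathrm{vol}_A$ has density $q^{\kappa/2-1}1_{\{q>1\}}$. If $F$ has dimension $j$ and squared distance $v$ from the origin, the image of $\mathrm{vol}_F$ has density $(q-v)^{j/2-1}1_{\{q>v\}}$.

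For $q>1$ we have

$$1=\frac1\pi\int_1^q\frac{\mathrm dv}{\sqrt{(q-v)(v-1)}},\qquad q^{\kappa/2-1}=1+\Big(\frac\kappa2-1\Big)\int_1^qv^{\kappa/2-2}\,\mathrm dv.$$

Average over rotations. The first identity, which is Abel's, gives (4.1) with lines when $\kappa=2$. The second gives (4.1) with two-dimensional planes when $\kappa\ge3$, its constant term corresponding to tangent planes. It is a form of Archimedes' theorem on the areas of spherical zones.

Theorem 3 therefore applies with $r=\max(1,\kappa-2)$. This gives the upper bound in (ii). Together with the case $r=\kappa$, it also gives the last assertion of Theorem 1 once the lower bounds are proved.

Now let $\kappa\ge3$ and let $\partial K$ be $C^2$. Suppose that $e(K)<(\kappa-2)/2$. By Theorem 2(a), $\gamma_A$ is a mixture of laws $\nu=\mathcal N(c,\sigma^2\Pi)$ on three-dimensional affine subspaces $F$, with $\nu(K)=0$.

A point of $K$ farthest from the origin has positive principal curvatures. In orthonormal coordinates centred there, $K$ is locally $\{x_\kappa\ge h(x')\}$, with $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)>0$. Put

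$$q(x)=\exp\{h(x')-x_\kappa\}-1.$$

On a small closed ball $B$ about this point, $\nabla^2q\ge2aI_\kappa$ for some $a>0$, and $K\cap B=\{q\le0\}\cap B$.

If $\nu(B)>0$, then $q\ge0$ on $F\cap B$ by continuity. Let $x_0$ minimize $q$ on this convex set. Strong convexity gives $q(x)\ge a|x-x_0|^2$ there. The function $|x|^{-2}$ is locally integrable in three dimensions, and the density of ν is at most $(2\pi\sigma^2)^{-3/2}$. Hence $\int_Bq^{-1}\,\mathrm d\nu$ is bounded uniformly in ν.

It follows that $\int_Bq^{-1}\,\mathrm d\gamma_A<\infty$. But $q$ vanishes to first order on $\partial K$, so this integral diverges. This proves (ii).

### 5.2. Polytopes

Suppose that $K$ is a polytope with $e(K)<\kappa/2$. By Theorem 2(a), $\gamma_A$ is a mixture of the laws of $c+sv$, where $s$ is a standard normal scalar and $|v|=\sigma$. We exhibit a signed test function that nearly cancels on every line but does not cancel on $A$.

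Choose faces $F_0\subset F_1\subset\dots\subset F_\kappa=K$ with $\dim F_j=j$. Take $F_0$ as the origin, and take as basis vectors points $e_j$ in the relative interiors of the $F_j$, $1\le j\le\kappa$. In these coordinates $\max_j|v_j|\ge\sigma'$ for a fixed $\sigma'\in(0,1]$. The law $\gamma_A$ has density $\varphi1_A$, where φ is continuous, positive and bounded by $C\prod_je^{-|x_j|}$.

If all $x_j\ne0$, and $|x_1|$ and all the ratios $|x_{j+1}/x_j|$ are small enough, then

$$x\in K\iff x_j>0\ \text{ for all }j.\tag{5.1}$$

Indeed, small positive combinations of the $e_j$ lie in $K$. Conversely, suppose $x_j<0$. Take a linear form that is non-negative on $K$ and vanishes there exactly on $F_{j-1}$. It is positive at $e_j$ and zero at $e_1,\dots,e_{j-1}$, so it is negative at $x$.

For $0<\beta<1$, put

$$\beta_j=\beta^j,\qquad f_j(x)=\tfrac12\beta_j|x_j|^{\beta_j-1},\qquad f=\prod_jf_j,\qquad\chi(x)=\prod_j\operatorname{sgn}x_j.$$

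On $[-1,1]^\kappa$, $f$ is a probability density. Under it the signs are independent and uniform, and the variables $-\log|x_j|$ are independent exponentials with means $\beta^{-j}$. So (5.1) applies with probability tending to one as $\beta\to0$. The integral of $f\varphi$ outside the cube is $O(\beta)$. Since χ has mean zero over all orthants and $A$ omits the positive one,

$$\int\chi f\,\mathrm d\gamma_A\to-2^{-\kappa}\varphi(0)\ne0.\tag{5.2}$$

The bound on φ also shows that $\int f\,\mathrm d\gamma_A$ and $\int\prod_{l\ne j}f_l\,\mathrm d\gamma_A$ stay bounded.

We claim that every component ν with $\int f\,\mathrm d\nu<\infty$ satisfies

$$\Big|\int\chi f\,\mathrm d\nu\Big|\le\pi\kappa\beta\int f\,\mathrm d\nu+\frac\beta{\sigma'}\sum_j\int\prod_{l\ne j}f_l\,\mathrm d\nu.\tag{5.3}$$

Write $x(s)=c+sv$. If $v_j\ne0$, put $s_j=-c_j/v_j$ and define on the upper half-plane

$$\Psi_j(z)=\tfrac12\beta_j\operatorname{sgn}(v_j)|v_j|^{\beta_j-1}(z-s_j)^{\beta_j-1},\qquad 0\le\arg(z-s_j)\le\pi.$$

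If $v_j=0$, let $\Psi_j$ be the constant $\operatorname{sgn}(c_j)f_j(c)$.

On the real line, $\Psi_j(s)$ equals $\operatorname{sgn}(x_j(s))f_j(x(s))$ times either $1$ or $e^{\mathrm i\pi\beta_j}$. Hence $\Psi=\prod_j\Psi_j$ satisfies

$$|\Psi(s)-(\chi f)(x(s))|\le\pi\kappa\beta f(x(s)).$$

Also $|\Psi_j(s+\mathrm iy)|\le f_j(x(s))$ for $y\ge0$. Let $\phi$ be the standard normal density, extended to an entire function. Cauchy's theorem and dominated convergence give

$$\int\Psi(s)\phi(s)\,\mathrm ds=\int\Psi(s+\mathrm i)\phi(s+\mathrm i)\,\mathrm ds.$$

Here $|\phi(s+\mathrm i)|=e^{1/2}\phi(s)$. For an index with $|v_j|\ge\sigma'$ we have $|\Psi_j(s+\mathrm i)|\le\beta/(2\sigma')$. Bounding the other factors by $f_l(x(s))$ proves (5.3).

Integrating (5.3) over the mixture gives $\int\chi f\,\mathrm d\gamma_A=O(\beta)$, contrary to (5.2). This proves (iii).

### 5.3. Regions of exponent one half

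We use the following theorem of Sakai [15] for $\kappa=2$ and Friedman and Sakai [7] in general; see also [6], Section 1.

> Let $K\subset\mathbb R^\kappa$, $\kappa\ge2$, be a convex body. If every integrable harmonic function on $\mathbb R^\kappa\setminus K$ has integral zero, then $K$ is an ellipsoid.

Suppose that $e(K)=1/2$. Divide the representation in Theorem 2(b) by the standard normal density. This expresses $\mathrm{vol}_A$ as a mixture of positive multiples of the measures

$$e^{(\Pi c)\cdot x}\,\mathrm{vol}_F(\mathrm dx),\qquad F=c+\operatorname{range}\Pi.$$

If $\Pi c\ne0$, such a measure gives the ball of radius $R$ a mass that grows exponentially in $R$. The mass under $\mathrm{vol}_A$ is $O(R^\kappa)$, so Fatou's lemma forces $\Pi c=0$ for almost every component. Thus (4.1) holds with hyperplanes, almost all of which miss the interior of $K$.

Move the origin to an interior point of $K$. Let $h$ be harmonic and integrable on $A$. For $a>1$, the function $h_a(x)=h(ax)$ is harmonic and integrable outside $K/a$. By the mean value property, it and its derivatives of order at most two are $O(|x|^{-\kappa})$ at infinity.

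Take a hyperplane $F$ that misses the interior of $K$, and let $F_t$ be its translate by a distance $t\ge0$ away from $K$. The second derivative of $t\mapsto\int h_a\,\mathrm{dvol}_{F_t}$ is minus the integral of a tangential Laplacian, and is therefore zero. This function is affine and integrable on $[0,\infty)$, so it vanishes.

By (4.1), $\int_Ah_a=0$, that is, $\int_{aA}h=0$. Letting $a\downarrow1$ gives $\int_Ah=0$. Hence $K$ is an ellipsoid, and (ii) forces $\kappa\le3$. The converse is contained in (ii). This proves (iv) and completes the proof of Theorem 1. □

## Appendix

### A.1. Proofs of (2.1) and Lemma 1

Let $f_t$ be the shifts of a centred function of $m$ consecutive observations. Beyond lag $m$ their correlations decay geometrically, uniformly in $f$, because the hidden chain is finite and ergodic. Hence

$$\Big\|\sum_{t=1}^nf_t\Big\|_2\le C\sqrt{mn}\,\|f_0\|_2.$$

Apply this to the successive differences, in $m$, of $\mathrm E(\psi_t\mid Y_{t-m+1},\dots,Y_t)$. By Condition S the bounds are summable, so we may truncate at a large $m$. For this fixed $m$, apply the inequality once more to the error made by conditioning on a fine finite partition. This proves (2.1).

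For Lemma 1, first fix ε and $g$, and put $q=\lceil\log n\rceil^2$. Let $\zeta_i$ be $w^{-1/2}$ times the sum of $g_t$ over block $i$, with the first $2q$ terms omitted. For large $n$, $\zeta_i$ depends only on the last $w-q$ observations of its block. The $\zeta_i$ are therefore within total variation distance $CN\rho^q=o(1)$ of an independent sequence with the same marginals, for some $\rho<1$.

Only $o(n)$ terms have been omitted, and the covariances of $g_t$ are summable. Thus $n^{-1/2}\sum_{t\le n}g_t-N^{-1/2}\sum_i\zeta_i\to0$ in probability.

The law of $\zeta_1$ converges, with its second moments, to $\mathcal N(0,\Sigma_g)$. By (2.1), $\Sigma_g\to I_\kappa$ as $\varepsilon\to0$. Generate $G_i$ from $\zeta_i$ through an optimal quadratic coupling with γ.

For independent $\zeta_i$, the $G_i$ are independent with law γ, and

$$\mathrm E\Big|N^{-1/2}\sum_i(G_i-\zeta_i)\Big|^2=\mathrm E|G_1-\zeta_1|^2.$$

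This tends to zero as $n\to\infty$ and then $\varepsilon\to0$. The total variation bound transfers both conclusions, the second in probability, to the actual $\zeta_i$. Letting ε decrease slowly with $n$ proves the lemma. □

### A.2. Proof of Lemma 2

Rotate so that $\Sigma=\operatorname{diag}(\sigma_i^2)$. Write $Q=Q_N$, and let $k$ be its number of states. We use $H$ for entropy and $I$ for mutual information. Let $\mathcal D(U\mid V)$ be the expected Kullback–Leibler divergence of the conditional law of $U$ given $V$ from the standard normal law of the same dimension. It obeys the chain rule in $U$, and

$$\mathcal D(U\mid V,V')=\mathcal D(U\mid V)+I(U;V'\mid V).\tag{A.1}$$

Adjoin independent standard normal outputs $G'_t$, and put

$$W_t=\sqrt{1-\varepsilon^2}\,G_t+\varepsilon G'_t,\qquad W'_t=\varepsilon G_t-\sqrt{1-\varepsilon^2}\,G'_t.$$

This transformation is orthogonal, and $G_t=\sqrt{1-\varepsilon^2}\,W_t+\varepsilon W'_t$. All information quantities below are computed under $\mu=Q(\cdot\mid G\in\Omega_N)$. By (3.1), for large $N$,

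$$d_N:=\mathcal D(W,W')\le N^{o(1)},\qquad\mathrm{KL}(\mu\,\|\,Q)\le\log2.\tag{A.2}$$

Fix $\delta\in(0,1)$. Write $\operatorname{av}$ for the average over integers $t\in\mathcal T=(N^{1-\delta},N]$, and put $\|\xi\|^2=\operatorname{av}\mathrm E_\mu\xi_t^2$. Pass to a subsequence on which

$$\operatorname{av}I(Z_t;W)/\log N\to p\in[0,\alpha].$$

The limit does not depend on δ, since $|\mathcal T|\sim N$ and $I(Z_t;W)\le\log k$.

*Step 1: Moments on short intervals.* Let $w\le N^{1-\delta}$. Let $\ell_t$ be the shifts of a linear form in $(W_s,W'_s)_{t-w<s\le t}$ whose coefficient vector has norm one.

Within a residue class of $t$ modulo $w$, the intervals are disjoint. Superadditivity of divergence from a product measure gives $\sum_t\mathcal D(\ell_t)\le wd_N$. By convexity, the law of $\ell_t$ for uniformly random $t\in\mathcal T$ has divergence $o(1)$ from $\mathcal N(0,1)$.

Now use the inequality $\mathrm E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathrm E_{\nu_0}e^f$, with $f$ a small positive or negative multiple of $x^21_{\{|x|>L\}}$. For each fixed $L\ge0$ it yields

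$$\operatorname{av}\mathrm E_\mu[\ell_t^2;\ |\ell_t|>L]=\int_{|x|>L}x^2\phi(x)\,\mathrm dx+o(1),\tag{A.3}$$

uniformly in $w$ and in the form. In particular $\|\ell\|=1+o(1)$.

*Step 2: The endpoint states predict the sum between them.* Fix a coordinate $i$ and a length $w\le N^{1-\delta}$. Let $\xi_t$ be coordinate $i$ of $w^{-1/2}G(t-w,t]$. We claim that there are functions $\hat\xi_t$ of $(Z_{t-w},Z_t)$ such that, uniformly in $w$,

$$\|\xi-\hat\xi\|\le\sigma_i+o(1).\tag{A.4}$$

Fix $L,\tau>0$. Let $\hat\xi_t$ attain

$$v_t=\min_{|y|\le L}\mathrm E_Q\big[(\xi_t-y)^21_{\{|\xi_t|\le L\}}\mid Z_{t-w},Z_t\big]\le L^2.$$

Put $h=\tau\sqrt{w/N}=o(1)$ and $\varphi_t=\mathrm E_Q(e^{\mathrm ih\xi_t}\mid Z_{t-w},Z_t)$. Then

$$1-|\varphi_t|=\tfrac12\min_{|z|=1}\mathrm E_Q\big(|e^{\mathrm ih\xi_t}-z|^2\mid Z_{t-w},Z_t\big)\ge\tfrac12h^2\cos^2(hL)\,v_t.$$

For the inequality, keep only imaginary parts and restrict to $|\xi_t|\le L$. The best real constant is then of the form $\sin(hy)$ with $|y|\le L$, and $|\sin(h\xi_t)-\sin(hy)|\ge h\cos(hL)|\xi_t-y|$.

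Take a residue class of $\mathcal T$ modulo $w$. It has $(1+o(1))N/w$ members. Let $\bar v\in[0,L^2]$ be the mean of $v_t$ over it. Given the states at all the endpoints, the corresponding intervals and the two remaining end pieces are independent under $Q$. The characteristic function of coordinate $i$ of $N^{-1/2}G(0,N]$ therefore gives

$$e^{-\tau^2\sigma_i^2/2}-o(1)\le\mathrm E_Q\prod_t|\varphi_t|\le\mathrm E_Qe^{-\tau^2\bar v/2}+o(1)\le1-\frac{\tau^2}2\mathrm E_Q\bar v+\frac{\tau^4L^4}8+o(1).$$

Let $N\to\infty$ and then $\tau\to0$. We obtain $\mathrm E_Q\bar v\le\sigma_i^2+o(1)$, uniformly in $w$ and in the class. Since $\mu\le(1+o(1))Q$,

$$\|\xi-\hat\xi\|^2\le\sigma_i^2+4\operatorname{av}\mathrm E_\mu[\xi_t^2;\ |\xi_t|>L]+o(1).$$

By (A.3), letting $L\to\infty$ slowly proves (A.4).

*Step 3: An upper bound on the information over all scales.* We run one argument with two choices of a sequence $U$, side information $V$ and set of lags Λ.

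| | $U$ | $V$ | Λ |
|---|---|---|---|
| Case I | $W'$ | the whole sequence $W$ | $\{b,2b,\dots,(b-1)b\}$ |
| Case II | $W$ | a constant | $\{1\}$ |

Let $J$ be the largest integer with $b^{J+1}\le N^{1-\delta}$, so that $J\sim(1-\delta)\log N/\log b$. For $t\in\mathcal T$, $\lambda\in\Lambda$ and $0\le j<J$, put

$$s_j=t-b^{j+1},\qquad B_j=(s_j,\ t-b^j],\qquad a_j=s_j-\lambda b^j,\qquad R_j=(V,\ U_{\le s_j},\ Z_{\le a_j}).$$

Note that $t-a_j=(b+\lambda)b^j\le N^{1-\delta}$. Let $U_{B_j}$ be the list of the $U_s$ with $s\in B_j$. By (A.1),

$$\mathcal D(U_{B_j}\mid R_j,Z_t)=\mathcal D(U_{B_j}\mid V,U_{\le s_j})+I(U_{B_j};Z_{\le a_j}\mid V,U_{\le s_j})+I(U_{B_j};Z_t\mid R_j).\tag{A.5}$$

We sum each term over $j$ and average over $t$ and λ.

The first term is the sum of $\mathcal D(U_s\mid V,U_{<s})$ over $s\in B_j$. Over all $s$, these non-negative quantities add up to at most $d_N$. For fixed $j$, each $s$ lies in $B_j$ for at most $|B_j|$ values of $t$. The total contribution is at most $b^Jd_N/|\mathcal T|=o(1)$.

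For the third term, $R_{j-1}$ determines $(R_j,U_{B_j})$ when $j\ge1$. By the chain rule, the sum over $j$ is at most $H(Z_t\mid V)$.

For the second term, group the triples $(t,j,\lambda)$ by the value $a=a_j$. For fixed $a$, the blocks

$$B_j=\big(a+\lambda b^j,\ a+(\lambda+b-1)b^j\big]$$

are disjoint as $(j,\lambda)$ varies, in both cases. Their terms therefore add up to at most

$$I(U_{>a};Z_{\le a}\mid V,U_{\le a})\le I(Z_a;U\mid V)+I(U_{>a};Z_{<a}\mid Z_a,V,U_{\le a}).$$

The last term is at most the conditional mutual information, given $Z_a$, between $(Z_{<a},W_{\le a},W'_{\le a})$ and $(W_{>a},W'_{>a})$. These two vectors are conditionally independent under $Q$. Their conditional mutual information under μ is thus at most $\mathrm{KL}(\mu\|Q)\le\log2$.

Let $\mathcal S$ be the left side of (A.5), summed over $j$ and averaged over $t$ and λ. We have shown that

$$\mathcal S\le\operatorname{av}H(Z_t\mid V)+|\Lambda|^{-1}\operatorname{av}I(Z_t;U\mid V)+o(\log N).$$

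In Case I, $I(Z_t;U\mid V)\le H(Z_t\mid W)\le\log k-I(Z_t;W)$. In Case II, $H(Z_t)\le\log k$. Consequently

$$\limsup\frac{\mathcal S}{\log N}\le\begin{cases}\dfrac b{b-1}(\alpha-p)&\text{in Case I},\\[2mm]\alpha+p&\text{in Case II}.\end{cases}\tag{A.6}$$

*Step 4: A lower bound at each scale.* Fix $j$ and λ, and put $u=b^j$ and $w=t-a_j=(b+\lambda)u$. Let $\hat\xi_t$ now denote the vector of predictors from Step 2. Predict $w^{-1/2}U(a_j,t]$ by

$$\varepsilon^{-1}\big\{\hat\xi_t-\sqrt{1-\varepsilon^2}\,w^{-1/2}W(a_j,t]\big\}\quad\text{in Case I},\qquad\sqrt{1-\varepsilon^2}\,\hat\xi_t\quad\text{in Case II}.$$

Each predictor is a function of $(R_j,Z_t)$. By (A.3) and (A.4), its error in coordinate $i$ has norm at most $e_i+o(1)$, where $e_i=\sigma_i/\varepsilon$ in Case I and $e_i=\sigma_i+\varepsilon$ in Case II.

Multiply the predictor by $\sqrt w$ and subtract $U(a_j,s_j]$, which is determined by $R_j$. This gives a predictor $\hat U$ of $U(s_j,t]$. Put

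$$\zeta=\frac{U(s_j,t-u]}{\sqrt{(b-1)u}},\qquad\hat\zeta=\frac{b-1}b\,\frac{\hat U}{\sqrt{(b-1)u}}.$$

If $\hat U$ were exactly $U(s_j,t]$, each coordinate of $\zeta-\hat\zeta$ would be a linear form whose coefficients have squared norm

$$\frac{(b-1)u/b^2+(b-1)^2u/b^2}{(b-1)u}=\frac1b.$$

By (A.3) and the triangle inequality,

$$\|\zeta_i-\hat\zeta_i\|\le b^{-1/2}+\frac{\sqrt{(b-1)(b+\lambda)}}b\,e_i+o(1)\le\rho_i+o(1).$$

Here $\rho_i=b^{-1/2}+b^{1/2}\sigma_i/\varepsilon$ in Case I, because $b+\lambda\le b^2$. In Case II, $\rho_i=b^{-1/2}+\sigma_i+\varepsilon$, because $\lambda=1$.

Retain the coordinates with $\rho_i<1$. Compare their conditional law given $(R_j,Z_t)$ with the product of the laws $\mathcal N(\hat\zeta_i,\rho_i^2)$. Data processing and non-negativity of divergence give

$$\mathcal D(U_{B_j}\mid R_j,Z_t)\ge\sum_{i:\rho_i<1}\Big\{\log\frac1{\rho_i}-\frac{\mathrm E_\mu(\zeta_i-\hat\zeta_i)^2}{2\rho_i^2}+\frac{\mathrm E_\mu\zeta_i^2}2\Big\}.$$

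Since $\|\zeta_i\|=1+o(1)$, the average over $t$ is at least $\sum_i\log_+(1/\rho_i)-o(1)$, uniformly in $j$ and λ. Therefore

$$\liminf\frac{\mathcal S}{\log N}\ge\frac{1-\delta}{\log b}\sum_i\log_+\frac1{\rho_i}.$$

Combining this with (A.6) and letting $\delta\to0$ gives (3.2) in Case I and (3.3) in Case II. □
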